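# The Price of Token-Wise Bandwidth Adaptation in Human–LLM Coauthored Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2026) locate LLM-written passages by smoothing token scores, with a bandwidth chosen at each token by Lepski's rule. In a document of $L$ tokens, their guarantee is within a factor of order $\log L$ of an oracle that knows the authorship and is charged a monotone envelope of the bias. We determine how far this guarantee can be improved for the squared error summed over the document. We assume, as they do, independent scores with two mean levels and a known noise bound, a uniform or triangular kernel, and dyadic bandwidths; our grid spans the document. The smallest factor achievable by any estimator is $(c+o(1))\log L/\log_2\log L$, where $c=2/3$ for the uniform kernel and $c=1/2$ for the triangular kernel. An explicit estimator attains it without knowing the two means. Lepski's rule attains the same order when the gap between the means is at most eight times the noise bound. If the oracle is charged its actual bias instead of the envelope, the smallest achievable factor jumps to order $\sqrt{L/\log L}$.

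## 1 Introduction

Many documents now combine passages written by a person with passages written by a large language model (LLM). A detector can score every token of such a document, but one score says little about authorship, so neighboring scores must be pooled. The right amount of pooling varies. A token deep inside a long passage can use a wide window, while a token next to a change of author cannot.

Lu et al. (2026) let the data choose a window for each token. Their Theorem 4.3 compares the resulting error with that of an oracle who knows the authorship. The comparison makes two concessions. It loses a logarithmic factor, and it charges the oracle the largest bias among all windows up to the one it selects. This paper asks how much of each concession is necessary when the whole document is to be annotated. The logarithm can be reduced by a factor of order $\log\log L$ and no further. Dropping the second concession has a polynomial cost for every procedure.

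### 1.1 Related works

**Localization of LLM-generated text.** Li et al. (2026) and Tian et al. (2026) give minimax lower bounds for locating a change of author. Blanchet et al. (2026) study localization of watermarks. Kaddouri and Ndaoud (2026) obtain sharp rates of label recovery in two-state Gaussian hidden Markov models. These results concern boundary or label errors. We compare an estimator with a bandwidth oracle on every label sequence, with no prior and no lower bound on signal strength.

**Adaptive bandwidth selection.** The rule of Lu et al. descends from Lepski (1990), Lepski, Mammen and Spokoiny (1997), and Goldenshluger and Nemirovski (1997). Their analysis uses Su, Srinath and Krishnamurthy (2020), who note that their guarantee competes with a monotone error bound rather than the error itself. At a single point, a logarithmic loss is known to be unavoidable (Lepski, 1990; Brown and Low, 1996; Lepski and Spokoiny, 1997). This does not determine the loss after summation over all points. In density estimation, Devroye and Lugosi (2000) prove an impossibility result for tuning variable bandwidths, which is close in spirit to our Theorem 3.

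**Ideal spatial adaptation.** The closest predecessor of our main theorem is Donoho and Johnstone (1994). They discuss several oracles, including variable-bandwidth kernels, and prove that mimicking the oracle that selects wavelet coefficients costs $(2+o(1))\log L$. Our lower bound uses the same device of a rare signal just below the detection threshold. Our estimator borrows the pooling of neighboring coefficients from block thresholding (Hall, Kerkyacharian and Picard, 1998; Cai, 1999; Cai and Silverman, 2001). The new ingredient is a sharp geometric bound on the kernel oracle for binary sequences. To our knowledge, neither of the two prices below was previously known.

### 1.2 Contributions

In the model of Section 2, with independent bounded noise and a dyadic grid, we obtain the following results.

- **Exact price.** We find the optimal factor for the summed oracle inequality, including its leading constant, and construct an estimator that attains it (Theorem 1).
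- **A better guarantee for Lepski's rule.** If the mean gap is at most eight times the noise bound, the rule of Lu et al. with $\delta=L^{-2}$ achieves the optimal order $\log L/\log\log L$ (Theorem 2).
- **Necessity of the envelope.** Against the best bandwidth at each token, the optimal factor has order $\sqrt{L/\log L}$ (Theorem 3).

### 1.3 Organization

Section 2 defines the model and the two oracles. Section 3 describes the estimator, Section 4 states the results, and Section 5 discusses their scope. The Appendix contains all proofs.

## 2 Preliminaries

**Task and setting.** Let $[L]=\{1,\dots,L\}$. A *model* consists of labels $C\in\{0,1\}^L$, where $1$ marks an LLM token, two means $\mu_0<\mu_1$, and scores
$$S_t=\theta_t+\varepsilon_t,\qquad \theta_t=\mu_{C_t}.$$
The $\varepsilon_t$ are independent and centered, with $|\varepsilon_t|\le\xi$ for a known $\xi$. These are the assumptions of Theorem 4.3 of Lu et al. We rescale so that $\xi=1$ and write
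$$\Delta=\mu_1-\mu_0,\qquad s=\Delta^{-2},\qquad \lambda=\log L.$$
Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Kernel smoothing.** The grid is $\mathcal K=\{0,1,2,4,\dots,k_{\max}\}$, where $k_{\max}$ is the power of two in $[2L,4L)$. Put $\widehat S_{t,k}=\sum_l w^{(k)}_{t,l}S_l$. The weights sum to one over $\{l\in[L]:|l-t|\le k\}$. They are constant for the uniform kernel and proportional to $k+1-|l-t|$ for the triangular kernel. Define
$$\pi_{t,k}=\sum_{l:\,C_l\ne C_t}w^{(k)}_{t,l},\qquad v_{t,k}=\sum_l\big(w^{(k)}_{t,l}\big)^2.$$
Then $\widehat S_{t,k}$ has absolute bias $\Delta\pi_{t,k}$ and variance at most $v_{t,k}$.

When the window is not truncated by an end of the document, $v_{t,k}$ equals
$$v_k=\frac1{2k+1}\quad\text{(uniform)},\qquad v_k=\frac{2(k+1)^2+1}{3(k+1)^3}\quad\text{(triangular)}.$$
Thus $v_k$ decreases and $kv_k\to\nu$, where $\nu=1/2$ for the uniform kernel and $\nu=2/3$ for the triangular kernel.

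**Two oracles.** The *envelope oracle* and the *best-bandwidth oracle* have risks
$$R_t=\min_{k\in\mathcal K}\Big\{\Delta^2\max_{j\in\mathcal K,\,j\le k}\pi_{t,j}^2+v_{t,k}\Big\},\qquad R_t^\circ=\min_{k\in\mathcal K}\big\{\Delta^2\pi_{t,k}^2+v_{t,k}\big\}.$$
Let $R=\sum_tR_t$ and $R^\circ=\sum_tR_t^\circ$. The prices of adaptation are
$$\mathcal P_L=\inf_{\widehat\theta}\sup\frac{\mathbb E\|\widehat\theta-\theta\|^2}{R},\qquad \mathcal P_L^\circ=\inf_{\widehat\theta}\sup\frac{\mathbb E\|\widehat\theta-\theta\|^2}{R^\circ}.$$
The suprema range over all models, and the infima over all estimators based on the scores.

**Lepski's method.** Let $r_{t,k}=\{2v_{t,k}\log(2|\mathcal K|/\delta)\}^{1/2}$. Lu et al. select the largest $\widehat k_t\in\mathcal K$ for which the intervals $\widehat S_{t,k}\pm2r_{t,k}$, $k\le\widehat k_t$, have a common point. For $\delta=L^{-2}$ and bounded means, their Theorem 4.3 gives
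$$\mathbb E\big(\widehat S_{t,\widehat k_t}-\theta_t\big)^2\lesssim R_t\log L.\tag{1}$$

## 3 Method

A coefficient in an orthonormal basis must have squared size about $2\log L$ to be detected on its own. For a two-level signal, large coefficients occur in clusters. Our estimator pays the detection threshold once per cluster.

Split $[L]$ recursively into halves whose lengths differ by at most one. Let $\mathcal D$ consist of $[L]$ and all resulting intervals with at least two tokens. For $J\in\mathcal D$, let $\psi_J$ be a unit vector that is supported on $J$, is constant on each half of $J$, and sums to zero. These Haar vectors and the normalized constant vector form an orthonormal basis. Set
$$z_J=\langle S,\psi_J\rangle,\qquad Q=e^{\sqrt\lambda},\qquad \rho=\lambda^{3/4},\qquad \Lambda=2\lambda+\lambda^{7/8}.$$
We use three terms.

- An interval $J\in\mathcal D$ is *active* if $z_J^2>\rho$.
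- It is *marginal* if its distance to token $1$ or token $L$ is at most $Q|J|$.
- A set $G\subset\mathcal D$ is *local* if its members lie in one interval of length at most $Q\min_{J\in G}|J|$. Subsets of local sets are local.

**Algorithm 1.**

1. If $\max_tS_t-\min_tS_t>6$, split the scores at their midrange, replace each score by the mean of its class, and stop.
2. Keep $J\in\mathcal D$ if it is active and marginal, or if it belongs to a local set $G$ of active intervals with $\sum_{J'\in G}z_{J'}^2>\Lambda$.
3. Return $\widehat\theta=\bar S\mathbf 1+\sum_{J\text{ kept}}z_J\psi_J$, where $\bar S$ is the mean score.

Step 1 handles gaps so large that the labels can be read off the scores. In Step 2 it suffices to test, for each $h$ and each window of length at most $Qh$, the set of all active intervals of length at least $h$ in that window. The algorithm therefore runs in polynomial time. It uses neither the means nor the kernel.

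## 4 Theory

We first give the exact price of the envelope oracle. We then show that Lepski's rule attains its order, and finally remove the envelope.

**Theorem 1 (Exact price of adaptation).** *For either kernel, as $L\to\infty$,*
$$\mathcal P_L=(1+o(1))\,\frac{\log L}{3\nu\log_2\log L},$$
*and Algorithm 1 attains this value. For any prescribed $\tau_L=L^{o(1)}$, the lower bound already holds for documents with at most one LLM passage and with all segments of length at least $\tau_L$. It holds even if the score distributions of both authors are known.*

The constant is a ratio of two quantities.

- **The loss of the estimator.** A passage of length just below $2s\lambda$ at an unknown position cannot be detected. Missing it costs about $2\lambda$.
- **The loss of the oracle.** Tokens whose distance to the nearest boundary lies between $k$ and $2k$ cost about $\nu$ on each side of that boundary. Four sides contribute for $s\lesssim k\lesssim s\lambda$. The two outer sides continue to contribute up to $k\asymp s\lambda^2$, where the bias from the passage falls below the noise. The total is about $6\nu\log_2\lambda$.

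The main work is to show that no label sequence, however irregular, gives a larger ratio. The gain over (1) comes from summation. The classical pointwise argument, recalled at the end of Appendix A.3, shows that no estimator improves the order of (1) at every token.

**Theorem 2 (Lepski's rule has the optimal order).** *Let $\delta=L^{-2}$. For either kernel, all sufficiently large $L$, and every model with $\Delta\le8$,*
$$\sum_{t=1}^L\mathbb E\big(\widehat S_{t,\widehat k_t}-\theta_t\big)^2\lesssim\frac{\log L}{\log\log L}\,R.$$

The lower bound in Theorem 1 uses small $\Delta$, so this order is optimal. Theorem 2 does not follow by summing the bound of Lu et al. For one central boundary and $\Delta=1$, that sum has order $(\log L)^2$, while $R\asymp\log L$.

**Theorem 3 (Price of the best bandwidth).** *For either kernel,*
$$\mathcal P^\circ_L\asymp\sqrt{L/\log L}.$$
*If all segments are required to have length at least an integer $\tau$, the price remains $\gtrsim\sqrt{n/\log n}$, where $n=L/\tau$, provided $n$ exceeds an absolute constant.*

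Thus (1) cannot be read as saying that the selected bandwidth is nearly as good as the best one in the grid. No procedure has that property on all documents. The example is a stretch of mixed authorship, followed by a longer human passage and then a much longer LLM passage. In the mixed stretch, medium windows are almost entirely human and large windows are almost entirely LLM. The oracle can therefore reproduce either mean through its choice of bandwidth.

## 5 Conclusion

For independent bounded scores and dyadic bandwidths, the document-level price of adaptation has order $\log L/\log\log L$ with the bias envelope and order $\sqrt{L/\log L}$ without it. These results concern estimation of the score means, as does the theory of Lu et al. They make no claim about AUC or dependent scores. The convergence established in Theorem 1 is slow, so Algorithm 1 is a proof of attainability and has not been tuned for short documents. We have not determined the best constants in Theorems 2 and 3.

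## Appendix A Proof of Theorems

Throughout, $L$ is large, and $o(1)$ terms are uniform over the models considered. Since $k<4L$, at least $(k+1)/4$ tokens lie within distance $k/2$ of any token. Hence, for all $t$ and all $k\in\mathcal K$,
$$w^{(k)}_{t,l}\lesssim\frac1{k+1},\qquad w^{(k)}_{t,l}\asymp\frac1{k+1}\ \text{ if }|l-t|\le k/2,\qquad v_{t,k}\asymp\frac1{k+1}.\tag{2}$$
In particular, $R\ge R^\circ\gtrsim1$.

Let $\Pi$ be an orthogonal projection of rank at most $g$, and let $0<\alpha<1$. Hoeffding's lemma gives $\mathbb Ee^{\langle u,\varepsilon\rangle}\le e^{\|u\|^2/2}$. Averaging over $u\sim N(0,\alpha\Pi)$ yields $\mathbb Ee^{\alpha\|\Pi\varepsilon\|^2/2}\le(1-\alpha)^{-g/2}$. Since $ye^{-\alpha y/2}$ decreases for $y\ge2/\alpha$,
$$\mathbb E\big[\|\Pi\varepsilon\|^2;\ \|\Pi\varepsilon\|^2\ge x\big]\le xe^{-\alpha x/2}(1-\alpha)^{-g/2}\qquad(x\ge2/\alpha).\tag{3}$$

### A.1 Lower bounds on the oracle risk

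Write $R(A)=\sum_{t\in A}R_t$. Give each interval $I$ a majority label, breaking ties arbitrarily. Let $m(I)$ count its tokens with the other label, and set
$$\phi(I)=\min\Big\{\frac{m(I)^2}{s|I|},\,1\Big\}.$$
A family of intervals, counted with multiplicity, is *thin* if for every $x$ each token belongs to at most ten members with length in $[x,2x]$. For an integer $h\ge1$, any interval of length at least $h$ can be cut into pieces with lengths in $[h,2h]$. We call these pieces *$h$-cells*.

**Lemma 1.**

*(a) Every interval $I$ satisfies $m(I)\lesssim\max(s,|I|)\,R(I)$.*

*(b) If $\mathcal F$ is thin and its members have length at least $s$, then $\sum_{I\in\mathcal F}\phi(I)\lesssim R(\bigcup\mathcal F)$.*

*(c) If $h$ is an integer with $s\le h\le|I|/2$, then $I$ contains disjoint intervals with lengths in $[h,4h]$ whose $\phi$-values sum to at least $\phi(I)/16$.*

*Proof.* Let $t\in I$, and suppose that $n$ tokens of $I$ have a label different from $C_t$. The bandwidth $k\in\mathcal K\cap[2|I|,4|I|)$ has $\pi_{t,k}\gtrsim n/|I|$ by (2). The envelope oracle pays this bias at every bandwidth from $k$ upward, and it pays variance $\gtrsim1/|I|$ below $k$. Therefore
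$$R_t\gtrsim\min\Big\{\frac{n^2}{s|I|^2},\frac1{|I|}\Big\}\ge\frac{\phi(I)}{|I|}.\tag{4}$$
Minority tokens have $n\ge|I|/2$, which proves (a).

For (b), first consider members with $\phi(I)=1$. Charge $1/|I|$ to every token of $I$. By thinness, the total charge to $t$ is at most a constant times its largest charge, and this is $\lesssim R_t$ by (4).

If $\phi(I)<1$, then $m(I)<\sqrt{s|I|}$ and $\phi(I)\le m(I)/\sqrt{s|I|}$. Charge $(s|I|)^{-1/2}$ to each minority token $t$ of $I$. Apply (4) to a subinterval of $I$ of length $2m(I)$ containing $t$. At least half of its labels differ from $C_t$, so
$$R_t\gtrsim1/\max(s,m(I))\ge(s|I|)^{-1/2}.$$
Again the charges to $t$ are dominated by a geometric series, and their total is $\lesssim R_t$.

For (c), cut $I$ into $h$-cells. If two adjacent cells have different majority labels, their union has $m\ge h/2$, hence $\phi\ge1/16$. Otherwise $m(I)=\sum_Km(K)$ over the cells $K$. Cauchy–Schwarz then gives $\sum_Km(K)^2/|K|\ge m(I)^2/|I|$, so $\sum_K\phi(K)\ge\phi(I)$. ∎

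Put $q=Q^{1/4}$ and $\beta=\lambda/(\log\lambda)^2$. The next lemma supplies the sharp constant.

**Lemma 2.** *Let $\Delta\le8$. Suppose an interval $J$ has $m(J)\ge\beta s$, has $|J|\le sq$, and lies at distance more than $Qs$ from both ends of the document. Let $J^+$ be the set of tokens within distance $sq^2$ of $J$. Then*
$$R(J^+)\ge(6\nu-o(1))\log_2\lambda.$$

*Proof.* Since $6\nu\le4$, we may assume $R(J^+)\le4\log_2\lambda$.

*Step 1: two flanks with the same majority.* For each power of two $r\in[sq,sq^2]$, consider the intervals of length $r$ immediately to the left and right of $J$. If their majority labels differ, their union with $J$ has $m\ge r/2$ and length at most $3r$, so it has $\phi=1$. If this happened for every $r$, Lemma 1(b) would give $R(J^+)\gtrsim\log q=\sqrt\lambda/4$, a contradiction. Hence some pair of flanks $F_-,F_+$ has a common majority label. By symmetry, let it be $0$. Put $I=F_-\cup J\cup F_+$.

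*Step 2: a cell with the opposite majority.* Cut $J$ into $\ell$-cells, where $\ell=\lceil s\lambda/(\log\lambda)^4\rceil$. If every cell had fewer than half of its labels equal to $1$, Lemma 1(a) would give
$$\beta s\le m(J)\lesssim\ell R(J)\lesssim s\lambda/(\log\lambda)^3,$$
which is false. So in some cell $K$ at least half of the labels equal $1$.

*Step 3: mixed windows.* Fix a small $\eta>0$, and let $k$ be a power of two in $[s\lambda^\eta,s\lambda^{2-\eta}]$. Then $k\in\mathcal K$, and $k\to\infty$ uniformly because $s\ge1/64$. Windows of radius at most $k$ around tokens of $I$ are not truncated. Set
$$f(t)=\sum_lw^{(k)}_{t,l}C_l,\qquad\gamma=\sqrt{sv_{k/2}}\asymp\sqrt{s/k}=o(1).$$
Call $t\in I$ *low* if $f(t)<\gamma$, *high* if $f(t)>1-\gamma$, and *mixed* otherwise. Let $N_k$ count the mixed tokens.

A mixed token has $\Delta^2\pi_{t,k}^2\ge v_{k/2}$, and its variance term at every smaller bandwidth is at least $v_{k/2}$. So $R_t\ge v_{k/2}$. Telescoping over the bandwidths at which $t$ is mixed gives
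$$R(I)\ge\sum_kN_k(v_{k/2}-v_k)=(\nu+o(1))\sum_k\frac{N_k}k.\tag{5}$$

We claim that
$$N_k\ge(4-3\eta)k\ \text{ if }k\le s\lambda^{1-\eta},\qquad N_k\ge(2-3\eta)k\ \text{ if }k\ge s\lambda.\tag{6}$$
We may assume $N_k<4k$. Two observations are needed.

(i) Between a low token and a high token there are at least $(2-\eta)k-1$ mixed tokens. Indeed, if $t$ is low and $t'$ is high, then
$$\sum_l\min\big(w^{(k)}_{t,l},w^{(k)}_{t',l}\big)\le f(t)+1-f(t')<2\gamma.$$
If $|t-t'|<(2-\eta)k$, the left side is $\gtrsim\eta^2$ for either kernel. So $|t-t'|\ge(2-\eta)k$. Now take a closest low–high pair between the two given tokens.

(ii) An interval $A\subset I$ with $|A|\ge20k$, at least half of whose labels are $0$, contains a low token. Indeed, $\sum_{t\in A}f(t)\le|A|/2+2k\le0.6|A|$. Without low tokens, at least $0.8|A|$ tokens would be high, contradicting this bound. The same statement holds with label $1$ and high tokens.

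By (ii), both flanks contain low tokens. If $k\le s\lambda^{1-\eta}$, then $|K|\ge20k$, so $K$ contains a high token. Applying (i) on both sides of it proves the first part of (6).

Now let $k\ge s\lambda$. If $I$ contains a high token, (i) proves the second part. Otherwise fix a token of $K$, and note that $|K|=o(k)$. Every $t$ within distance $(1-\eta)k$ of this token lies in $I$ and has $f(t)\gtrsim\eta\ell/k$. This exceeds $\gamma$, because $\ell/\sqrt{sk}\ge\lambda^{\eta/2}/(\log\lambda)^4\to\infty$. All these tokens are mixed, which completes the proof of (6).

Each of the two ranges in (6) contains at least $(1-2\eta)\log_2\lambda-1$ bandwidths. Substituting into (5) and letting $\eta\downarrow0$ proves the lemma. ∎

### A.2 Proof of Theorem 1: upper bound

**Reduction to $\Delta\le8$.** If Step 1 of the algorithm applies, both labels occur and $\Delta>4$. The midrange is then within $1$ of $(\mu_0+\mu_1)/2$, so the split recovers the labels exactly. This event contributes at most $2$ to the risk. If both labels occur and $\Delta>8$, Step 1 always applies. If only one label occurs, the unused mean is irrelevant and we may take $\Delta=1$. It therefore suffices to analyze Steps 2 and 3 for $\Delta\le8$.

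**Haar coefficients.** Write $z_J=a_J+e_J$, with $a_J=\langle\theta,\psi_J\rangle$ and $\mathbb Ee_J^2\le1$. Since $\psi_J$ sums to zero and $\|\psi_J\|_\infty^2\le2/|J|$,
$$a_J^2\le\frac{2m(J)^2}{s|J|}.\tag{7}$$
We claim that
$$\sum_{J\in\mathcal D}\min(a_J^2,1)\lesssim R.\tag{8}$$
The family $\mathcal D$ is thin, so (7) and Lemma 1(b) handle intervals of length at least $s$. If $J\in\mathcal D$ is maximal among those of length less than $s$, Parseval's identity and Lemma 1(a) give $\sum_{J'\subset J}a_{J'}^2\le m(J)/s\lesssim R(J)$. These maximal intervals are disjoint, which proves (8).

**Counting clusters.** Let $\mathcal B$ be the set of non-marginal $J\in\mathcal D$ with $a_J^2>\beta$. We show that $\mathcal B$ can be partitioned into $N$ local sets, where
$$N\le(1+o(1))\frac{R}{6\nu\log_2\lambda}.\tag{9}$$
By (7) and $|J|\ge2m(J)$, every $J\in\mathcal B$ has $\phi(J)=1$ and $|J|\ge m(J)\ge\beta s$.

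Among the members with $|J|\le sq$, choose a maximal collection with pairwise distances greater than $2sq^2$. Assign each such member to a chosen one within distance $2sq^2$. Each resulting set spans at most $4sq^2+3sq\le Qs$ tokens, so it is local. The neighborhoods $J^+$ of the chosen intervals are disjoint. By Lemma 2, the number of these sets satisfies the bound in (9).

Divide the remaining members into generations $sq^i<|J|\le sq^{i+1}$, for $i\ge1$. A maximal member of a generation, together with the members of that generation inside it, forms a local set. Let $N'$ be the number of these sets. Apply Lemma 1(c) to each maximal member of generation $i$ and each power of two $h\in[sq^{i-1/2},sq^i/2]$. Different generations use different values of $h$, and the maximal members of one generation are disjoint. The resulting family is therefore thin. Lemma 1(b) gives $N'\log q\lesssim R$, so $N'=O(R/\sqrt\lambda)$. This proves (9).

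The risk of Steps 2 and 3 is at most
$$1+\mathbb E\sum_{J\text{ kept}}e_J^2+\mathbb E\sum_{J\text{ discarded}}a_J^2.$$
For $G\subset\mathcal D$, write $e_G=(e_J)_{J\in G}$, and similarly $a_G$ and $z_G$.

**Kept coefficients.** Call $J$ *small* if $|a_J|\le1$. By (8), only $O(R)$ intervals are not small, and they contribute $O(R)$. A small active interval satisfies
$$|e_J|\ge(1-\rho^{-1/2})|z_J|,\tag{10}$$
and hence $e_J^2\ge\rho/2$. By (3), it contributes $O(\rho e^{-\rho/8})$ in expectation.

By thinness, there are $O(Q\lambda)$ marginal intervals. Each $J$ also forms a local pair with only $O(Q^2)$ intervals, since these have length at least $|J|/Q$ and lie in an interval of length $2Q|J|$. So the small intervals that are marginal, or form a local pair with an interval that is not small, contribute
$$O\big((Q\lambda+Q^2R)\rho e^{-\rho/8}\big)=o(R).$$

Every other kept interval belongs to a local set $G$ of small active intervals with $\|z_G\|^2>\Lambda$. Any $g=\lceil\Lambda/\rho\rceil=O(\lambda^{1/4})$ active coefficients already exceed this threshold, so we may take $|G|\le g$. By (10),
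$$\|e_G\|^2\ge x:=2\lambda+\tfrac12\lambda^{7/8}.$$
There are at most $L\cdot O(Q^2)^g=\exp(\lambda+O(\lambda^{3/4}))$ local sets of size at most $g$. Summing (3) over them with $\alpha=1-1/\lambda$ bounds the remaining contribution by $\exp(-\lambda^{7/8}/4+O(\lambda^{3/4}))=o(1)$. Altogether, kept coefficients contribute $O(R)$.

**Discarded coefficients.** By (8), those with $a_J^2\le\beta$ contribute $O(\beta R)$, and only $O(R)$ coefficients have $a_J^2>\beta$. If one of the latter is inactive, then $a_J^2\le4e_J^2$, because $\beta\ge4\rho$. These contribute $O(R)$.

The remaining discarded intervals are active and belong to $\mathcal B$. Let $G$ be one of the $N$ local sets in (9), and let $U$ consist of its discarded active members. The set $U$ is local, so Step 2 forces $\|z_U\|^2\le\Lambda$. Hence
$$\|a_U\|^2\le\big(\sqrt\Lambda+\|e_G\|\big)^2\le(1+\lambda^{-1/2})\Lambda+(1+\lambda^{1/2})\|e_G\|^2.$$
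Summing over $G$, we find that the total risk is at most
$$(2+o(1))\lambda N+O(\beta R)\le(1+o(1))\frac{\lambda R}{3\nu\log_2\lambda}.\qquad∎$$

### A.3 Proof of Theorem 1: lower bound

Fix $\eta\in(0,1/2)$. Let $\ell=\lceil\max(\tau_L,\lambda^2)\rceil$, $\mu_0=0$ and $\mu_1=\Delta$, where $\ell\Delta^2=2(1-\eta)\lambda$. Thus $\Delta\to0$ and $\ell\asymp s\lambda$. Let each score take the values $\pm(1-\Delta)$, with probabilities determined by its mean. The noise is then bounded by $1$.

Choose $L^{1-o(1)}$ disjoint intervals $A_j$ of length $\ell$ in the middle third of the document. Under $P_0$ all labels are $0$. Under $P_j$ the labels equal $1$ exactly on $A_j$.

**Oracle risks.** Under $P_0$, we have $R_t\lesssim1/L$ and $R\lesssim1$. Under $P_j$, let $d$ be the distance from $t$ to the nearest token with the other label.

- If $d\le s$, the bandwidth $k_{\max}$ gives $R_t\le\Delta^2+O(1/L)$. These tokens contribute $O(1)$.
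- If $s<d\le\ell\lambda$, use the bandwidth $k$ with $k<d\le2k$. Then $R_t\le v_k=(\nu+o(1))/k$. Each $d\le\ell$ occurs for at most four tokens, and each $d>\ell$ for at most two. These tokens contribute at most $(6\nu+o(1))\log_2\lambda$.
- If $d>\ell\lambda$, then $\pi_{t,k}\lesssim\ell/d$ for every $k$. So $R_t\lesssim\ell^2/(sd^2)+1/L$, and these tokens contribute $O(1)$.

Thus $R\le(6\nu+o(1))\log_2\lambda$ under every $P_j$.

**Risk of an estimator.** We may assume that the worst-case risk ratio of $\widehat\theta$ is at most $\lambda$. Then $\mathbb E_0\|\widehat\theta\|^2\lesssim\lambda$. Hence for some $j$ the event $E=\{\sum_{t\in A_j}\widehat\theta_t^2\ge1\}$ has $P_0(E)\le L^{-1+o(1)}$.

Under $P_j$, the log-likelihood ratio $\log(dP_j/dP_0)$ is a sum of $\ell$ independent terms, each with mean $(1+o(1))\Delta^2/2$ and variance $O(\Delta^2)$. By Chebyshev's inequality, it is at most $(1-\eta/2)\lambda$ with probability $1-o(1)$. Therefore
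$$P_j(E)\le L^{1-\eta/2}P_0(E)+o(1)=o(1).\tag{11}$$
Outside $E$, the loss is at least $(\Delta\sqrt\ell-1)^2=(2-2\eta+o(1))\lambda$. Dividing by $R$ and letting $\eta\downarrow0$ completes the proof. ∎

**The pointwise bound.** Let $t$ be a central token of $A_j$, so that $R_t\lesssim1/\ell$ under $P_j$. If $\mathbb E_0\widehat\theta_t^2\le\lambda R_t$ under $P_0$, the event $\{|\widehat\theta_t|\ge\Delta/2\}$ has $P_0$-probability at most $L^{-1+o(1)}$. The argument for (11) then shows that the error at $t$ under $P_j$ is $\gtrsim\Delta^2\gtrsim\lambda R_t$. So the order of (1) cannot be improved token by token.

### A.4 Proof of Theorem 2

Let $Z_{t,k}=\widehat S_{t,k}-\mathbb E\widehat S_{t,k}$, and let $E_t$ be the event that $|Z_{t,k}|\le r_{t,k}$ for all $k$. Hoeffding's inequality gives $\mathbb P(E_t^c)\le L^{-2}$. The loss at $t$ is at most $(\Delta+1)^2$, so the events $E_t^c$ contribute $O(1/L)$ in total. On $E_t$ the loss is at most $2Z_{t,\widehat k_t}^2+2\Delta^2\pi_{t,\widehat k_t}^2$.

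**The noise term.** Let $k'$ be the largest bandwidth such that $\Delta\pi_{t,k}\le r_{t,k}$ for all $k\le k'$. On $E_t$, all the corresponding confidence intervals contain $\theta_t$, so $\widehat k_t\ge k'$. Thus
$$\mathbb E\big[Z_{t,\widehat k_t}^2;E_t\big]\le\sum_{k\ge k'}v_{t,k}\lesssim\frac1{k'+1}\lesssim R_t.$$
The last step holds because either $k'=k_{\max}$, or the next bandwidth has squared bias $\gtrsim1/(k'+1)$.

**A deterministic bound on the bias.** On $E_t$, the selection rule gives $\Delta|\pi_{t,\widehat k_t}-\pi_{t,k}|\le3r_{t,k}+3r_{t,\widehat k_t}$ for $k\le\widehat k_t$. For an absolute constant $c_0\ge1$, it follows that
$$|\pi_{t,\widehat k_t}-\pi_{t,k}|\le\gamma_k:=c_0\sqrt{\frac{s\lambda}{k+1}}.$$
Note that $\gamma_0\ge1$. Define
$$T_t(C,b)=\max_{k\in\mathcal K}\pi_{t,k}\,\mathbf 1\{\pi_{t,k}\le b\gamma_k\}.$$
Then $p:=\pi_{t,\widehat k_t}\le2T_t(C,4)$. This is immediate if $p\le2\gamma_{\widehat k_t}$. Otherwise take the smallest $k$ with $2\gamma_k<p$, so that $0<k\le\widehat k_t$. Consecutive values of $\gamma_k$ differ by a factor at most $\sqrt2$, so $p\le3\gamma_k$. Hence $p/2\le\pi_{t,k}\le4\gamma_k$.

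**Sequences with few boundaries.** We show that any label sequence $C'$ with $B$ boundaries satisfies
$$\Delta^2\sum_tT_t(C',6)^2\lesssim\lambda B.\tag{12}$$
This is trivial for $B=0$, so let $B\ge1$. Write $\pi'_{t,k}$ for the contamination weights of $C'$. Bandwidths $k\le s\lambda$ have $\pi'_{t,k}\ne0$ at no more than $2Bs\lambda$ tokens in all, and so contribute $O(\lambda B)$.

For $k>s\lambda$, put $\gamma=6\gamma_k$ and $w_t(A)=\sum_{l\in A}w^{(k)}_{t,l}$. Summing over the $B+1$ segments $A$ of $C'$,
$$\sum_t(\pi'_{t,k})^2\mathbf 1\{\pi'_{t,k}\le\gamma\}\le\gamma\sum_A\sum_{t\notin A}w_t(A)\mathbf 1\{w_t(A)\le\gamma\}.$$
Let $n=|A|$. By (2), the inner sum is $O(n)$.

For a second bound, suppose $t\notin A$ is at distance $k+1-x$ from $A$, with $1\le x\le k$. Both kernels give $w_t(A)\gtrsim x\min(x,n)/k^2$. So $0<w_t(A)\le\gamma$ holds for only $O(k\sqrt\gamma+\gamma k^2/n)$ tokens $t\notin A$. The inner sum is therefore
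$$\lesssim k\gamma^{3/2}+\min\{n,(\gamma k)^2/n\}.$$
Since $\Delta^2\gamma^2k\asymp\lambda$, the contribution of $A$ and $k$ to (12) is
$$\lesssim\lambda\Big(\sqrt\gamma+\min\Big\{\frac n{\gamma k},\frac{\gamma k}n\Big\}\Big).$$
Along the dyadic grid above $s\lambda$, the quantity $\gamma$ is bounded and decays geometrically, while $\gamma k$ grows geometrically. The sum over $k$ is thus $O(\lambda)$ for each segment. This proves (12).

**General sequences.** Let $h=\lceil s\sqrt\lambda\rceil$. Cut $[L]$ into $h$-cells, using a single cell if $L<h$. Let $C'$ equal the majority label on each cell, and put $u_t=|C_t-C'_t|$. Lemma 1(a) gives $\Delta^2\|u\|^2\lesssim\sqrt\lambda R$.

At each of the $B$ boundaries of $C'$, the union of the two adjacent cells has $\phi=1$. No token lies in more than two such unions. Applying Lemma 1(c) to each union, at every power of two in $[s\lambda^{1/4},h]$, produces a thin family. Lemma 1(b) then gives $B\log\lambda\lesssim R$.

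Put $D_t=2\max_k\sum_lw^{(k)}_{t,l}u_l$. Since $0\in\mathcal K$, we have $|\pi_{t,k}-\pi'_{t,k}|\le D_t$ for all $k$. The discrete maximal operator $u\mapsto\sup_k(2k+1)^{-1}\sum_{|l-t|\le k}|u_l|$ is bounded on $\ell^2(\mathbb Z)$ (Hardy and Littlewood, 1930). With (2), this gives $\|D\|^2\lesssim\|u\|^2$.

If $2D_t<\pi_{t,k}\le4\gamma_k$, then $\pi_{t,k}/2\le\pi'_{t,k}\le6\gamma_k$. Hence $T_t(C,4)\le2D_t+2T_t(C',6)$, and (12) yields
$$\Delta^2\sum_tT_t(C,4)^2\lesssim\sqrt\lambda R+\lambda B\lesssim\frac{\lambda R}{\log\lambda}.\qquad∎$$

### A.5 Proof of Theorem 3

**Lower bound.** We treat general $\tau$; the unrestricted bound is the case $\tau=1$. Let
$$n=L/\tau,\qquad a=\tau\big\lceil\sqrt{n\log n}\,\big\rceil,\qquad b=\big\lceil\sqrt{aL}\,\big\rceil.$$
For large $n$, we have $2a\le b\le L/2$. Divide the first $a$ tokens into blocks of length $\tau$, and give the blocks independent fair labels. Give label $0$ to $(a,b]$ and label $1$ to $(b,L]$. Take $\mu_0=0$, $\mu_1=\Delta=1/(4\sqrt\tau)$, and scores in $\{\pm3/4\}$.

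The two possible laws of a block have Kullback–Leibler divergence at most $\tau(4\Delta/3)^2=1/9$. By Pinsker's inequality, their total variation distance is below $1/4$. Scores outside a block carry no information about its label. So every estimator has Bayes risk $\gtrsim a\Delta^2\asymp\sqrt{n\log n}$.

We now bound $R^\circ$ for every realization of the labels. A token $t\le a$ with label $0$ can use a bandwidth in $[b/4,b/2]$, for which $\pi_{t,k}\lesssim a/b$. A token $t\le a$ with label $1$ can use $k_{\max}$, for which $\pi_{t,k}\lesssim b/L$. These tokens contribute
$$\lesssim a\Big(\frac{\Delta^2a}L+\frac1b\Big)\lesssim\log n.$$
A token in $(a,b]$ or $(b,L]$, at distance $d$ from the nearest token outside that interval, has $R_t^\circ\lesssim\min(1/d,1/\tau)$. To see this, use either the largest bandwidth below $d$ or $k_{\max}$. These tokens also contribute $O(\log n)$. The risk ratio is therefore $\gtrsim\sqrt{n/\log n}$ for some label sequence.

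**Upper bound.** We retain Step 1 of Algorithm 1, so that, as in Appendix A.2, we may assume $\Delta\le8$. Let $h=\lceil\sqrt{L/\lambda}\rceil$, and cut $[L]$ into $h$-cells, whose number is $g\le L/h$. Let $\Pi$ project onto the vectors that are constant on each cell and sum to zero. Use
$$\widehat\theta=\bar S\mathbf 1+\Pi S\cdot\mathbf 1\{\|\Pi S\|^2>9g\}.$$
The loss in the range of $\Pi$ is at most $18g+2\|\Pi\varepsilon\|^2$, which has mean $O(g)$. If $\|\Pi\theta\|^2\le g$, the indicator can equal one only when $\|\Pi\varepsilon\|^2\ge4g$. In that case (3), with $\alpha=1/2$, bounds the mean of this loss by $\|\Pi\theta\|^2+O(1)$. Writing $m=m([L])$ and summing over cells $K$, we obtain
$$\mathbb E\|\widehat\theta-\theta\|^2\lesssim1+\Delta^2\sum_Km(K)+\min\{L/h,\ \Delta^2m\}.\tag{13}$$
We prove two claims below:
$$\Delta^2\sum_Km(K)\lesssim hR^\circ+L/h,\tag{14}$$
$$m\ge sL^{1/4}\ \Longrightarrow\ R^\circ\gtrsim\lambda.\tag{15}$$
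If $m<sL^{1/4}$, then $\sum_Km(K)\le m$ shows that (13) is $O(L^{1/4})=O(hR^\circ)$. Otherwise (15) gives $L/h\le h\lambda\lesssim hR^\circ$, and (14) again bounds (13) by $O(hR^\circ)$. So the two claims prove the theorem.

*Proof of (14).* Call $t$ *good* if $R_t^\circ\le c\Delta^2/h$, where $c$ is a small absolute constant. The number of other tokens is $O(shR^\circ)$. This bounds the sum of $m(K)$ over all cells that lack a good token of some label.

For small enough $c$, an optimal bandwidth $k_t$ of a good token satisfies $k_t\ge8h$ and $\pi_{t,k_t}\le h^{-1/2}$. Let $W_t(x)$ be the set of tokens within distance $xk_t$ of $t$. By (2), for $x\in\{1/4,1/2\}$ only an $O(h^{-1/2})$ fraction of $W_t(x)$ has a label different from $C_t$.

In each remaining cell $K$, choose good tokens $t,t'$ with different labels and $k_t\le k_{t'}$. Then
$$K\subset W_t(1/4)\subset W_{t'}(1/2).$$
Consider the cells for which $C_t=0$; the others are symmetric. Let $U$ be the union of their intervals $W_t(1/4)$, and let $U'\supset U$ be the union of their intervals $W_{t'}(1/2)$.

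A finite union of intervals has a subcover in which no point is covered more than twice. Hence $U$ contains $O(h^{-1/2}|U|)$ ones, and $U'$ contains $O(h^{-1/2}L)$ zeros. The first fact shows that at least half of $U$ consists of zeros. The second then gives $|U|\lesssim h^{-1/2}L$. So $U$ contains $O(L/h)$ ones, which bounds the sum of $m(K)$ over these cells. Since $\Delta\le8$, (14) follows.

*Proof of (15).* By symmetry, let $1$ be the minority label of $[L]$. Put $x=\lceil sL^{1/8}\rceil$, and let the interval $I$ maximize $X(I)=\sum_{l\in I}(C_l-3/4)$.

Suppose first that $X(I)\le x$. Then every interval of length at least $8x$ has at least a $1/8$ fraction of zeros. By (2), at a token with label $1$, each bandwidth has either $\pi_{t,k}\gtrsim1$ or $v_{t,k}\gtrsim1/x$. Thus $R^\circ\gtrsim m/x\gtrsim L^{1/8}$.

Now suppose that $X(I)>x$. Then $4x<|I|\le4m/3\le2L/3$. So at least $L/6$ tokens lie on one side of $I$, say the right. By maximality, every suffix of $I$ has at least a $3/4$ fraction of ones. Likewise, every interval starting immediately after $I$ has at least a $1/4$ fraction of zeros.

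For $i\le3x$, let $t$ be the $i$th token with label $1$ from the right end of $I$. It is among the last $2i$ tokens of $I$. If $k\ge8i$, then $\gtrsim k$ tokens immediately after $I$ lie within distance $k/2$ of $t$, so $\pi_{t,k}\gtrsim1$. If $k<8i$, then $v_{t,k}\gtrsim1/i$. Using $s\ge1/64$, we conclude that
$$R^\circ\gtrsim\sum_{i\le3x}\frac1{\max(s,i)}\gtrsim\log L.\qquad∎$$
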